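\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{proposition}[lemma]{Proposition}
\theoremstyle{remark}
\newtheorem{example}{Example}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Lg}{\mathcal{L}}
\newcommand{\eps}{\epsilon}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}

\title[Unequal Noise in Potential Game Theory]{Unequal Noise in Potential Game Theory:\\ Coexistence on an Interval of Costs at Low Temperature}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Noisy gradient play in a potential game equilibrates to a Gibbs measure when all agents have the same noise variance. We show by example that the Gibbsian phase diagram can fail for variances whose ratios are arbitrarily close to one. The game is the homogeneous Cournot game with nearest-neighbor competition on the square lattice, with outputs in $[0,1]$. Agents in column $k$ have variance $2T\theta_k$, where $\theta$ is periodic. Suppose that the sum of $\theta_{k+1}/\theta_k-\theta_k/\theta_{k+1}$ over a period is not zero, as happens for any three distinct levels repeated with period three. Fix $\gamma$ below an explicit positive constant, and let $T$ be small enough in terms of $\theta$ and $\gamma$. Then the high-output and low-output phases both persist for all time under every perturbation of the marginal payoffs of size at most $\gamma T\log(1/T)$. In particular, two stationary states coexist on an interval of marginal costs, and aligned states survive weak market-wide competition in the infinite-agent limit. With equal variances, any cost bias removes the disfavored phase from time averages, and any market-wide competition at balanced cost removes both.
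\end{abstract}

\maketitle

\section{Introduction}\label{S:intro}

In deviation-from-rationality models, each agent moves her decision along the gradient of her payoff and is disturbed by white noise. Campbell \cite{C} observed that in a potential game \cite{MS} the joint law of the decisions then equilibrates to the Gibbs measure of the potential, with the noise variance in the role of temperature. This brings the phase diagrams of statistical mechanics into economics. His main examples are Cournot oligopolies, in which increased competition among neighbors acts as a ferromagnetic interaction and competition through the common market acts as a long-range antiferromagnetic one.

The observation \cite[Proposition 4]{C} assumes that all agents have the same variance. The model from which it is adapted, that of Anderson, Goeree and Holt \cite{AGH}, needs no such assumption. There the agents respond to one another's distributions, and a Liapunov function exists even when each has her own error rate. It is natural to ask whether the assumption can also be relaxed in \cite{C}. The exact Gibbs formula cannot be expected to survive. One might still hope that nearly equal variances give the same phases, with slightly displaced boundaries.

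We will show that they need not, for the planar game and the myopic dynamics of \cite{C}. With equal noise, a high-output and a low-output phase can coexist at only one value of the marginal cost. We change nothing but the variances, by an arbitrarily small relative amount and for an arbitrarily small fraction of the agents. At sufficiently low temperature $T$, the point of coexistence then opens into an interval whose length is at least of order $T\log(1/T)$. Both phases also withstand weak market-wide competition, weak power-law competition with summable falloff, and small random costs.

Coexistence on an open set of parameters goes back to Toom's cellular automata \cite{T}. Its significance for irreversible systems was pointed out by Bennett and Grinstein \cite{BG}, and it has been studied for continuous variables \cite{HJG} and for directed kinetic Ising models \cite{GP}. Machado et al.\ \cite{MZYZ} simulate Toom's rule by periodically driven Langevin dynamics. The closest work is that of Stahl, Lake and Khemani \cite{SLK}. They design static Hamiltonians which, when coupled to a hot and a cold bath, simulate prescribed local dynamics, and they obtain in this way an Ising model that imitates Toom's rule and resists an external field. The principle that unequal temperatures can stabilize a phase is therefore known. The difference here is that the potential is not designed. It is the nearest-neighbor ferromagnet, with all the symmetries of the lattice, no auxiliary variables and no rule to simulate. For this model we prove coexistence with an explicit range of fields, at temperature ratios as close to one as we please.

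The mechanism is a ratchet in the sense of B\"uttiker and Landauer \cite{Bu,La}, with one unusual feature. A kink in an interface moves along a path on which the potential is exactly constant, so there is no periodic energy landscape to rectify the noise. The landscape is entropic, and it is the source of the factor $\log(1/T)$. The main work is a Liapunov function for this motion. We pass from one kink to the whole lattice by a multiscale argument in the tradition of Bramson and Gray \cite{BrG} and G\'acs \cite{G}, which is given in full because we need polynomial dependence on the range.

\section{Potential Games and Unequal Noise}\label{S:model}

Agents occupy the sites $x=(x_1,x_2)$ of $\Z^2$, or of a torus of side $L$ with $n=L^2$ sites. Agent $x$ produces $q_x\in[0,1]$. We write $y\sim x$ for nearest neighbors. On the torus let $m=n^{-1}\sum_x(q_x-\frac12)$, and consider the potential
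\begin{equation}\label{E:V}
V=V_0+n(h_0m-bm^2),\qquad
V_0=\sum_{\langle x,y\rangle}(q_x-\tfrac12)(q_y-\tfrac12),
\end{equation}
where the sum is over pairs of neighbors. Up to an affine change of units, this is the planar potential of \cite[Section 4]{C} with the continuous outputs and linear costs of \cite[Section 3]{C}. The term $V_0$ is local competition and $b\geq0$ measures market-wide competition. The \emph{cost bias} $h_0$ is a decreasing affine function of the marginal cost.

Let $(\theta_k)_{k\in\Z}$ be positive with period $p$. On a torus we assume that $p$ divides $L$. The dynamics are
\begin{equation}\label{E:dyn}
dq_x=\Big(\sum_{y\sim x}q_y-2+g_x(t)\Big)dt+\nu_x\,dW_x,
\qquad \nu_x^2=2T\theta_{x_1},
\end{equation}
with reflection at $0$ and $1$ and independent standard Wiener processes $W_x$. The term $g_x$ is a perturbation of the marginal payoff. Gradient play for \eqref{E:V} is the case $g_x=h_0-2bm$. If moreover $\theta\equiv1$, the dynamics are those of \cite{C}, and they are reversible for the Gibbs measure $\mu\propto e^{V/T}dq$.

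The following result records what equal noise allows. It is an application of the standard entropy method (cf.\ \cite{GPV}), and the proof is in Appendix~\ref{S:A}.

\begin{proposition}[equal noise]\label{P:equal}
Let $\theta\equiv1$ and $g_x=h_0-2bm$, with $T>0$, $b\geq0$ and $h_0$ fixed. For any initial conditions on the tori,
\[
\liminf_{t\to\infty}\ \liminf_{n\to\infty}\ \frac1t\int_0^t\Ex\big[(h_0-2bm(s))\,m(s)\big]\,ds\ \geq\ 0 .
\]
\end{proposition}

Thus a phase cannot persist against the net incentive $h_0-2bm$, however small that incentive is. For unequal noise, define
\begin{equation}\label{E:kappa}
\kappa=\sum_{k=1}^p\Big(\frac{\theta_{k+1}}{\theta_k}-\frac{\theta_k}{\theta_{k+1}}\Big),
\qquad
\gamma_*=\frac{|\kappa|}{2\sum_{k=1}^p\theta_k^{-1}},
\end{equation}
and put $\ell=\log(1/T)$ and $\eta=\sqrt T\,\ell$.

\begin{theorem}[unequal noise]\label{T:main}
Suppose that $\kappa\neq0$ and $0<\gamma<\gamma_*$. There is $T_0=T_0(\theta,\gamma)>0$ such that the following holds for $0<T\leq T_0$. Let $q$ solve \eqref{E:dyn} on $\Z^2$, where the $g_x$ are any progressively measurable processes with
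\[
|g_x(t)|\leq h:=\gamma\,T\log(1/T).
\]
If $q(0)\equiv1$, then $\Prob(q_x(t)<1-\eta)\leq T$ for all $x$ and all $t\geq0$. If $q(0)\equiv0$, then $\Prob(q_x(t)>\eta)\leq T$ for all $x$ and all $t\geq0$. The same bounds hold on the torus for $t\leq t_0$, provided $L\geq L_0(t_0,T,\theta,\gamma)$.
\end{theorem}

The proof occupies Appendices~\ref{S:B}--\ref{S:D}. Here is a heuristic account of the constant $\gamma_*$. Suppose that a row of agents has output near $1$ up to column $k$ and near $0$ after it, and that it lies between a row of ones and a row of zeros. The variables $u=1-q_k$ and $v=q_{k+1}$ have drifts close to $-v$ and $-u$. When $v\gg\sqrt T$, the variable $u$ is held near zero with mean $T\theta_k/v$. Hence $v$ is a diffusion at temperature $T\theta_{k+1}$ with drift $-T\theta_k/v$, and its scale function is $v^{1+\theta_k/\theta_{k+1}}$. For $u$ the two temperatures are exchanged. The odds that the kink leaves the region $u,v\approx\sqrt T$ forwards rather than backwards are therefore
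\[
T^{-(\theta_{k+1}/\theta_k-\theta_k/\theta_{k+1})/2}.
\]
Over a period these odds multiply to $T^{-\kappa/2}$, while an adverse field $h$ contributes $\exp(-\sum_kh/T\theta_k)$. The two balance at $h=\gamma_*T\ell$. Below this value, kinks move in the same direction whichever phase is behind them. A droplet of the wrong phase is then confined to a triangle, with two sides that stand still and a third that closes in.

\section{Example: Cournot Oligopoly with Nearly Equal Rationality}\label{S:examples}

\begin{example}[Three Levels of Noise]\label{Ex:three}
For $p=3$, formula \eqref{E:kappa} gives
\[
\gamma_*=\frac{|(\theta_1-\theta_2)(\theta_2-\theta_3)(\theta_3-\theta_1)|}{2(\theta_1\theta_2+\theta_2\theta_3+\theta_3\theta_1)},
\]
so any three distinct levels will do. Next take any $p\geq3$ and $\eps>0$, and let $\theta_1=1+\eps$, $\theta_2=1+2\eps$ and $\theta_k=1$ on the rest of the period. Then
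\[
\gamma_*\geq\frac{\eps^3}{p(1+\eps)(1+2\eps)}>0 .
\]
Only a fraction $2/p$ of the agents differ from the others, and their variances differ by a factor of at most $1+2\eps$.
\end{example}

In the remaining examples, $\theta$, $\gamma$ and $T$ are as in Theorem~\ref{T:main}, and $h=\gamma T\ell$.

\begin{example}[An Interval of Costs]\label{Ex:cost}
Let $b=0$ and $|h_0|\leq h$. On $\Z^2$, the dynamics with $g_x=h_0$ define a Feller process on the compact space $[0,1]^{\Z^2}$. This follows from Picard iteration, since the drift is Lipschitz with summable coefficients and the reflection map of an interval is Lipschitz. Limit points of the time-averaged laws started from $q\equiv1$ and $q\equiv0$ are stationary measures $\mu^+$ and $\mu^-$. By Theorem~\ref{T:main},
\begin{equation}\label{E:two}
\mu^+(q_x)\geq1-\eta-T,\qquad \mu^-(q_x)\leq\eta+T\qquad\text{for all }x .
\end{equation}
So there are at least two stationary states for every cost bias in $[-h,h]$. On tori started from $q\equiv1$, we have $\liminf_n\Ex m(t)\geq\frac12-\eta-T$ for every $t$, even if $h_0<0$. With equal noise and $h_0<0$, Proposition~\ref{P:equal} forces the time average of $\Ex m$ to be asymptotically at most zero.
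\end{example}

\begin{example}[Uniform Distribution of Goods]\label{Ex:global}
In \cite[Section 4]{C} it is speculated, for binary decisions, that an aligned state appears at low temperature when $b>0$ is small compared with the local competition. Consider this question for continuous outputs, with $h_0=0$. With equal noise the answer is negative: for every $b>0$ and $T>0$, Proposition~\ref{P:equal} gives
\[
\lim_{t\to\infty}\limsup_{n\to\infty}\frac1t\int_0^t\Ex\,m(s)^2\,ds=0 .
\]
With the noise of Example~\ref{Ex:three}, $T\leq T_0$ and $0<b\leq h$, the answer in the same order of limits is positive. Indeed $|g_x|=2b|m|\leq h$, so the game started from $q\equiv1$ satisfies
\[
\inf_{t\geq0}\ \liminf_{n\to\infty}\Ex\,m(t)\geq\tfrac12-\eta-T .
\]
\end{example}

\begin{example}[Power-Law Falloff and Random Costs]\label{Ex:power}
On $\Z^2$, let $\alpha>2$ and
\[
g_x=h_x-b\sum_{y\neq x}\frac{q_y}{|x-y|^{\alpha}},
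\qquad
\sup_x|h_x|+b\sum_{y\neq0}|y|^{-\alpha}\leq h .
\]
This is the localized demand of \cite[Example 5]{C}, with individual costs. The argument of Example~\ref{Ex:cost} gives two stationary states satisfying \eqref{E:two}, for every such family $(h_x)$. For comparison, the planar Ising model in equilibrium loses its spontaneous magnetization under an arbitrarily weak antiferromagnetic term with $2<\alpha\leq3$ \cite{BCK}, and also under arbitrarily weak independent random fields \cite{AW}.
\end{example}

\section{Conclusion}\label{S:conclusion}

The hypothesis of identical noise in the Gibbsian theory cannot be replaced by a bound on the ratios of the variances, however tight, if the phase diagram is to be preserved at all temperatures. In the homogeneous Cournot game with local competition, a small periodic difference in rationality is enough, at low temperature, to lock in either phase against a cost incentive.

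Several questions are left open. Theorem~\ref{T:main} is a lower bound on the range of coexistence, and we do not prove that $\gamma_*$ is optimal. The theorem says nothing when $\kappa=0$, which includes all periodic column profiles with only two levels. The threshold $T_0$ depends on $\theta$, so we do not treat a fixed temperature with ratios tending to one. Finally, in Example~\ref{Ex:global} the number of agents goes to infinity before the time does, and no claim is made about the stationary law of a finite game with unequal noise.

\appendix

\section{Proof of the Equal-Noise Bound}\label{S:A}

In this appendix, constants depend only on $T$, $b$ and $h_0$, and $C_r$ may also depend on $r$. Let $f_s$ be the density of $q(s)$ with respect to $\mu$.

By Girsanov's theorem, the law of the process on $[0,1]$ has relative entropy at most $Cn$ with respect to independent reflected Wiener processes of variance $2T$ with the same initial law. At time one the latter have Lebesgue density at most $e^{Cn}$, while $\mu$ has density at least $e^{-Cn}$. Hence $\mu(f_1\log f_1)\leq Cn$, and the entropy dissipation identity gives
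\begin{equation}\label{E:diss}
\int_1^\infty\sum_x\mu\big((\partial_x\sqrt{f_s})^2\big)\,ds\leq Cn .
\end{equation}

Let $\Lambda$ be a square of side $r$, let $m_\Lambda$ be the mean of $q_x-\frac12$ over $\Lambda$, and let $\mu_\Lambda$ be $\mu$ conditioned on the outputs outside $\Lambda$. Put $G_\Lambda=(h_0-2bm)m_\Lambda$. If $\hat q$ is obtained from $q$ by replacing $q_x$ with $1-q_x$ on $\Lambda$, then
\[
V(q)-V(\hat q)=2r^2G_\Lambda+O(r)+O(r^4/n).
\]
The $\mu_\Lambda$-mean of the left side is $T$ times the relative entropy of $\mu_\Lambda$ with respect to its image under $q\mapsto\hat q$, so it is nonnegative. Thus $\mu_\Lambda G_\Lambda\geq-C/r-Cr^2/n$.

The density of $\mu_\Lambda$ lies between $1/C_r$ and $C_r$, so $\mu_\Lambda$ satisfies a Poincar\'e inequality with constant $C_r$. Write $f_s-(\mu_\Lambda\sqrt{f_s})^2$ as a difference of squares and apply the Cauchy--Schwarz inequality to obtain
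\[
\big|\mu\big(f_s\,(G_\Lambda-\mu_\Lambda G_\Lambda)\big)\big|
\leq C_r\Big(\sum_{x\in\Lambda}\mu\big((\partial_x\sqrt{f_s})^2\big)\Big)^{1/2}.
\]
The average of $G_\Lambda$ over the translates of $\Lambda$ is $(h_0-2bm)m$. Averaging over translates and over time, and using \eqref{E:diss}, we find for $t\geq1$ that
\[
\frac1t\int_0^t\Ex[(h_0-2bm)m]\,ds\geq-\frac Cr-\frac{Cr^2}n-\frac{C_r}{\sqrt t}.
\]
Letting $n$, $t$ and $r$ go to infinity in this order proves Proposition~\ref{P:equal}.\qed

\section{Motion of a Single Kink}\label{S:B}

The map $q\mapsto1-q$ preserves the form of \eqref{E:dyn}, and the reflection $x_1\mapsto-x_1$ changes the sign of $\kappa$. So it suffices to prove Theorem~\ref{T:main} for $\kappa>0$ and $q(0)\equiv1$. From now on $T$ is small, the positive constants $c,C$ depend only on $\theta$ and $\gamma$, and $o(\cdot)$ refers to $T\to0$, uniformly in the configuration. Note that $T\ll h\ll\eta$.

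Call a site $x$ \emph{quiet} on a time interval if
\[
\nu_x|W_x(t_1)-W_x(t_0)|\leq\eta(1+t_1-t_0)
\]
for all $t_0\leq t_1$ in that interval. A site is quiet on $[0,\tau]$ if $\nu_xW_x$ oscillates by at most $\eta/2$ on each interval $[j,j+1]$ that meets $[0,\tau]$. Therefore
\begin{equation}\label{E:quiet}
\Prob(x\text{ is not quiet on }[0,\tau])\leq C(\tau+1)e^{-c\ell^2}.
\end{equation}

The next lemma applies both to \eqref{E:dyn} and to its restriction to a finite set with frozen boundary values in $[0,1]$. ``Drift'' always means the coefficient of $dt$, without the reflection term.

\begin{lemma}\label{L:basic}
Let $x$ be quiet on $[t_0,t_1]$, and let $s$ be $q_x$ or $1-q_x$.
\begin{enumerate}
\item[(i)] $|s(t_1)-s(t_0)|\leq\eta+3(t_1-t_0)$.
\item[(ii)] If the drift of $s$ is at most $-\beta$ on $[t_0,t_1]$, where $\beta\geq\eta$, then
\[
s(t_1)\leq\eta+\big[s(t_0)-(\beta-\eta)(t_1-t_0)\big]_+ .
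\]
\end{enumerate}
Moreover, the following holds whether or not any site is quiet.
\begin{enumerate}
\item[(iii)] Let $\tilde q$ solve \eqref{E:dyn} on a finite set $\Sigma$, with the same $W$, with $g\equiv-h$ and with frozen boundary values. If $q\geq\tilde q$ on $\Sigma$ at time $0$, and on the boundary of $\Sigma$ during $[0,t]$, then $q\geq\tilde q$ on $\Sigma$ during $[0,t]$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $t'$ be the last zero of $s$ in $[t_0,t_1]$, or $t_0$ if there is none. After $t'$ the reflection can only decrease $s$. Integrating from $t'$ gives (ii). Since the drift is at most $2+h$ in absolute value, it also gives $s(t_1)\leq s(t_0)+\eta+3(t_1-t_0)$, and the same bound for $1-s$ completes (i).

For (iii), the difference $\tilde q_x-q_x$ has finite variation. When it is positive, $\tilde q_x>0$ and $q_x<1$, so neither reflection increases it. Hence $e(t)=\max_{x\in\Sigma}(\tilde q_x-q_x)_+$ satisfies $e(t)\leq4\int_0^te$, and $e\equiv0$.
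\end{proof}

We now isolate one kink. Let $N$ be a positive integer, and let
\[
\Sigma=\{(j,0),(j,-1):|j|\leq2N\}.
\]
Freeze the boundary of $\Sigma$ at $0$ on row $1$ and at $(2N+1,0)$. Freeze the rest of the boundary, which we call $\partial^+\Sigma$, at $9/10$. The \emph{strip process} solves \eqref{E:dyn} on $\Sigma$ with $g\equiv-h$. It starts from $0$ at the sites $(j,0)$ with $j\geq1$, and from $1-\eta$ elsewhere. In the rest of this appendix, $q$ denotes the strip process.

The kink is followed by an integer $k=k(t)$ with $k(0)=0$. Put
\[
u=1-q_{(k,0)},\qquad v=q_{(k+1,0)} .
\]
When $v$ reaches $3/4$ we increase $k$ by one, and when $u$ reaches $3/4$ we decrease it by one. We call these events forward and backward \emph{switches}. All sites of $\Sigma$ other than $(k,0)$ and $(k+1,0)$ are called \emph{stiff}. The \emph{deviation} of a stiff site $y$ is $s_y=q_y$ if $y=(j,0)$ with $j>k+1$, and $s_y=1-q_y$ otherwise. Let $\zeta$ be the first time at which
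\[
\max\big\{\min(u,v),\ \max_ys_y\big\}=8\eta\qquad\text{or}\qquad|k|=N .
\]
The maximum on the left is unchanged by a switch.

Before $\zeta$, every stiff deviation has drift at most $-1/10$. Indeed, a site in row $-1$ has three neighbors of output at least $9/10$. A site $(j,0)$ with $j<k$ has neighbors of output at least $9/10$, $1/4$ and $1-8\eta$. A site $(j,0)$ with $j>k+1$ has neighbors of output at most $3/4$, $8\eta$, $1$ and $0$. Write $s_1,s_2,s_3,s_4$ for the deviations at $(k-1,0)$, $(k,-1)$, $(k+2,0)$, $(k+1,-1)$. The drifts of $u$ and $v$ are, respectively,
\begin{equation}\label{E:uv}
-v+h+s_1+s_2\qquad\text{and}\qquad-u-h+s_3-s_4 .
\end{equation}

\begin{lemma}\label{L:tube}
Let $\tau\geq1$ and $N>7\tau$, and suppose that all sites of $\Sigma$ are quiet on $[0,\tau]$. Then $\zeta>\tau$. All stiff deviations are at most $2\eta$ on $[0,\tau]$, and at most $\eta$ at time $\tau$.
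\end{lemma}

\begin{proof}
We work on $[0,\zeta\wedge\tau]$. At time $0$ and after each switch we have $u,v\leq1/4$. By Lemma~\ref{L:basic}(i), the next switch takes time at least $1/7$. Hence $|k|\leq7\tau<N$.

If a site has been stiff since time $0$, then by Lemma~\ref{L:basic}(ii) its deviation is at most $2\eta$, and it is at most $\eta$ from time $1$ on. Otherwise, consider the last time at which it became stiff. Suppose this was a forward switch, so that the site previously carried $u$. The last passage of $v$ from $1/2$ to $3/4$ took time at least $1/13$. During this passage $u\leq8\eta$, and by \eqref{E:uv} its drift was at most $-1/10$. Applying Lemma~\ref{L:basic}(ii) from the beginning of the passage shows that the deviation is at most $\eta$. A backward switch is treated in the same way.

It follows that $\min(u,v)\leq2\eta$ at time $0$ and after each switch. While $\min(u,v)\geq6\eta$, both drifts in \eqref{E:uv} are at most $-2\eta+h\leq-\eta$. Apply Lemma~\ref{L:basic}(ii) from the last time at which the minimum was $6\eta$, to the variable that attained it. This gives $\min(u,v)\leq7\eta$. Neither condition defining $\zeta$ is met, so $\zeta>\tau$.
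\end{proof}

The following estimate is the only place where the inequality $\gamma<\gamma_*$ is used.

\begin{lemma}\label{L:kink}
There is $A=A(\theta,\gamma)>0$ such that, for $\tau=T^{-A-1}$ and every $N$,
\[
\Prob\big(\zeta>\tau,\ k(\tau)\leq1\big)\leq T^{-C}e^{-1/T}.
\]
\end{lemma}

\begin{proof}
Let $\Lg$ be the generator of the strip process, and let $\Gamma(f)=\sum_yT\theta_{y_1}(\partial_yf)^2$. Thus $\Lg f(Z)=f'(Z)\Lg Z+f''(Z)\Gamma(Z)$. All estimates below are for times before $\zeta$.

\smallskip
\emph{Step 1: a coordinate for the kink.} Fix $k$ and write $\theta_-=\theta_k$, $\theta_+=\theta_{k+1}$. Put
\[
Y=v^2-u^2,\quad P=u^2+v^2,\quad\rho=\sqrt{P+T},\quad S=\sum_{i=1}^4s_i,\quad Q=\sum_{i=1}^4s_i^2 .
\]
The terms in $uv$ cancel in $\Lg Y$. From \eqref{E:uv} and the drift of the stiff sites,
\begin{align*}
\Lg Y&\geq2T(\theta_+-\theta_-)-2h(u+v)-2\rho S,\\
\Lg P&\geq2T(\theta_++\theta_-)-2P-2h\rho-2\rho S,\\
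\Lg Q&\leq-S/5+CT .
\end{align*}
Since $uv\leq8\eta\rho$, we also have $|\Lg P|\leq C\eta\rho$. With $\Gamma(P)\leq CTP$ this gives $|\Lg\rho|\leq C\eta$. Note that $Q\leq C\eta^2$.

Choose $\omega<1$ such that $\omega(\theta_++\theta_-)>|\theta_+-\theta_-|$ for every $k$. Fix a smooth $\psi$ with $\psi(0)=0$ and $0\leq\psi'\leq\omega$, such that $\psi'=\omega$ on $[0,1]$ and $\psi'=0$ on $[2,\infty)$. Define
\[
Z=Y+T\psi(P/T)-20\rho Q .
\]
The second term will compensate for the degeneracy of the noise of $Y$ at $u=v=0$, and the third cancels the errors $\rho S$. The function $Z$ is smooth in $u^2,v^2,s_i^2$, and these variables stay below $1$. So no reflection terms appear in It\^o's formula for $Z$.

As $\rho$ and $Q$ depend on different sites, $\Lg(-20\rho Q)\geq4\rho S-C\rho T-C\eta^3$. Since $\eta^3=o(T)$, we obtain
\begin{equation}\label{E:LZ}
\begin{aligned}
\Lg Z\geq{}&2T(\theta_+-\theta_-)-2h(u+v)-C\rho T-o(T)\\
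&+\psi'(P/T)\big[2T(\theta_++\theta_-)-2P-2h\rho\big]+\psi''(P/T)\,\Gamma(P)/T .
\end{aligned}
\end{equation}
The derivatives of $Z$ are
\[
\partial_uZ=-2u(1-\psi'+10Q/\rho),\quad
\partial_vZ=2v(1+\psi'-10Q/\rho),\quad
\partial_{s_i}Z=-40\rho s_i ,
\]
and $Q/\rho=o(1)$. Hence
\begin{equation}\label{E:GZ}
\Gamma(Z)\geq cTP,\qquad
\Gamma(Z)=(4+o(1))\,T(\theta_-u^2+\theta_+v^2)\quad\text{if }P\geq2T .
\end{equation}
Finally, $|Z-Y|\leq2T+C\rho\eta^2$ and $P=|Y|+2\min(u,v)^2$. Using $\eta^2=o(\rho)$, we get
\begin{equation}\label{E:ZP}
|Z-Y|+\big|P-|Z|\big|\leq C\eta^2,\qquad|Z|\leq C(P+T).
\end{equation}

\smallskip
\emph{Step 2: a scale function.} Let $z_0=T\ell^3$, so that $\eta^2=o(z_0)$. For a small $\eps>0$ and a large $K_0$, both independent of $T$, put
\[
\varphi(z)=
\begin{cases}
\dfrac{K_0}{|z|+T},&|z|<z_0,\\[3mm]
\dfrac{\theta_--\theta_++\eps}{2\theta_\pm|z|}+\dfrac{(1+\eps)h}{2T\theta_\pm\sqrt{|z|}},&\pm z\geq z_0 .
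\end{cases}
\]
We claim that, for a constant $c>0$ that may depend on $\eps$,
\begin{equation}\label{E:sub}
\Lg Z+\varphi(Z)\Gamma(Z)\geq cT .
\end{equation}

Suppose first that $\pm Z\geq z_0$. By \eqref{E:ZP}, the larger of $u,v$ is $(1+o(1))\sqrt{|Z|}$ and the smaller is $o(\sqrt{|Z|})$. The larger is $v$ for the upper sign and $u$ for the lower. The second line of \eqref{E:LZ} vanishes, and $\rho T=o(h\sqrt{|Z|})$. So \eqref{E:LZ} and \eqref{E:GZ} give
\begin{align*}
\Lg Z&\geq2T(\theta_+-\theta_-)-o(T)-(2+o(1))\,h\sqrt{|Z|},\\
\varphi(Z)\Gamma(Z)&=2T(\theta_--\theta_++\eps)+o(T)+(2+2\eps+o(1))\,h\sqrt{|Z|}.
\end{align*}
The sum is at least $\eps T$.

Now suppose that $|Z|<z_0$. Then $P\leq2z_0$, so $h\rho$ and $\rho T$ are $o(T)$. By the choice of $\omega$, there is a small $c_1>0$ such that \eqref{E:LZ} gives $\Lg Z\geq c_1T$ when $P\leq c_1T$. This suffices because $\varphi(Z)>0$. When $P>c_1T$, \eqref{E:LZ} gives $\Lg Z\geq-CT$, because its second line vanishes for $P\geq2T$. On the other hand, \eqref{E:GZ} and \eqref{E:ZP} give $\varphi(Z)\Gamma(Z)\geq cK_0T$, with $c$ and $C$ independent of $K_0$. Taking $K_0$ large proves \eqref{E:sub}.

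Define $f_k$ by $f_k(0)=0$ and $f_k'(z)=\exp\int_0^z\varphi$. It has period $p$ in $k$. Its derivative is Lipschitz on $[-1,1]$, so It\^o's formula applies to $f_k(Z)$. On that interval $T^C\leq f_k'\leq T^{-C}$. The integral of $\varphi$ over $[-z_0,z_0]$ is $O(\log\ell)$, and $h/T=\gamma\ell$. Hence, for $z\in[1/20,1]$ and $T$ small in terms of $\eps$,
\begin{equation}\label{E:logf}
\log f_k'(\pm z)=\pm\frac{\ell}{\theta_\pm}\Big[\frac{\theta_--\theta_+}2+\gamma\sqrt z+O(\eps)\Big].
\end{equation}

\smallskip
\emph{Step 3: joining the scale functions.} Let
\[
I^+=[\tfrac1{16}-\eps,\ \tfrac9{16}+\eps],\qquad
I^-=[-\tfrac9{16}+\eps,\ -\tfrac1{16}-\eps],
\]
with right endpoints $z^+$ and $z^-$. Let $\Delta_k^\pm$ be the increment of $f_k$ over $I^\pm$. The main term of \eqref{E:logf} is largest at the right endpoint of each interval, where $\sqrt{|z|}$ is $3/4+O(\eps)$ and $1/4+O(\eps)$ respectively. Thus
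\[
\log\frac{\Delta_k^+}{\Delta_k^-}
=\ell\Big[\frac12\Big(\frac{\theta_k}{\theta_{k+1}}-\frac{\theta_{k+1}}{\theta_k}\Big)
+\frac{3\gamma}{4\theta_{k+1}}+\frac{\gamma}{4\theta_k}+O(\eps)\Big].
\]
The product $\lambda=\prod_{k=1}^p\Delta_k^+/\Delta_k^-$ therefore satisfies
\[
\log\lambda=\ell\Big[-\frac\kappa2+\gamma\sum_{k=1}^p\frac1{\theta_k}+O(\eps)\Big].
\]
Since $\gamma<\gamma_*$, we can now fix $\eps$ so that $\lambda\leq1/2$ for small $T$.

Define weights by $w_0=1$ and $w_{k+1}\Delta_{k+1}^-=w_k\Delta_k^+$ for $k\in\Z$. Then $w_{k+p}=\lambda w_k$. Put
\[
\Psi_k(z)=w_k\big(f_k(z^+)-f_k(z)\big)+\sum_{j>k}w_j\big(f_j(z^+)-f_j(z^-)\big).
\]
Each $\Psi_k$ is decreasing, and $\Psi_k(z^+)$ decreases with $k$. The series converges geometrically, and $T^C\leq w_{k+1}/w_k\leq T^{-C}$. Consequently
\begin{equation}\label{E:Psi}
T^Cw_k\leq\Psi_k(z)\leq T^{-C}w_k\qquad\text{for }|z|\leq z^+ ,
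\end{equation}
and by \eqref{E:ZP} this range contains all values of $Z$. By construction,
\[
\Psi_k(\tfrac9{16}+\eps)=\Psi_{k+1}(-\tfrac1{16}-\eps),\qquad
\Psi_k(\tfrac1{16}-\eps)=\Psi_{k+1}(-\tfrac9{16}+\eps).
\]
At a forward switch, $Z$ jumps from $\frac9{16}+o(1)$ to $-\frac1{16}+o(1)$. At a backward switch, it jumps from $-\frac9{16}+o(1)$ to $\frac1{16}+o(1)$. The two identities show that $\Psi(t)=\Psi_{k(t)}(Z(t))$ does not increase at either kind of switch. Between switches, \eqref{E:sub} and \eqref{E:Psi} give
\[
\Lg\Psi\leq-cTw_kf_k'(Z)\leq-T^A\Psi
\]
for a constant $A$ independent of $N$. So $\exp(T^A(t\wedge\zeta))\Psi(t\wedge\zeta)$ is a nonnegative supermartingale. It starts below $T^{-C}$. On the event in the lemma, its value at time $\tau$ is at least $e^{1/T}\Psi_1(z^+)\geq e^{1/T}T^C$. Markov's inequality completes the proof.
\end{proof}

\section{An Erosion Lemma}\label{S:C}

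The kink needs a time polynomial in $1/T$ to advance, and information travels a comparable distance in that time. We therefore need a form of Toom's stability theorem whose noise threshold is polynomial in the range. Distances are now in the supremum norm. The last coordinate of a point of $\Z^3$ is called its time.

\begin{lemma}\label{L:erode}
Let $R\geq100$, and let $M_1,M_2,M_3$ be linear forms on $\mathbb R^3$ with $M_1+M_2+M_3=0$ and $|M_i(z)|\leq R|z|$. Let $D$ and $F$ be random sets of points of $\Z^3$ with positive times. Suppose that:
\begin{enumerate}
\item[(a)] for each $z\in D\setminus F$ and each $i$, there is $z'\in D$, one unit of time earlier, with $|z'-z|\leq R$ and $M_i(z'-z)\geq1$;
\item[(b)] $\Prob(z\in F)\leq\pi$ for all $z$, and the restrictions of $F$ to two sets at distance greater than $2R$ are independent.
\end{enumerate}
Then $\Prob(z\in D)\leq R^{C_0}\pi$ for all $z$, where $C_0$ is an absolute constant.
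\end{lemma}

\begin{proof}
For $n\geq0$ define scales by
\[
d_0=1,\qquad d_{n+1}=2^nR^8d_n,\qquad a_n=4Rd_n,\qquad r_n=R^3a_n ,
\]
and speeds $\beta_n=\frac12+2^{-n-1}$. Let $F_0=F$. Let $F_{n+1}$ consist of those $z\in F_n$ for which some $z'\in F_n$ satisfies $7a_n<|z-z'|\leq2a_{n+1}$.

The event $z\in F_n$ depends only on $F$ within distance $3a_n$ of $z$. So by (b), $\pi_n=\sup_z\Prob(z\in F_n)$ satisfies $\pi_{n+1}\leq(5a_{n+1})^3\pi_n^2$. Both $(5a_{n+1})^3$ and $(3r_n)^3$ are at most $R^{C(n+1)^2}$, with $C$ absolute. Since $\sum_n(n+1)^22^{-n}<\infty$, iteration gives an absolute $C'$ with
\begin{equation}\label{E:sparse}
\Prob\big(\dist(z,F_n)\leq r_n\big)\leq(R^{C'}\pi)^{2^n}.
\end{equation}

Call $z$ \emph{$n$-clear} if $\dist(z,F_j)>r_j$ for all $j<n$. We prove the following by induction on $n$.

\smallskip\noindent
\emph{Claim.} If $z\in D$ is $n$-clear and $\dist(z,F_n)>a_n$, then for each $i$ there is an $n$-clear $z'\in D$, earlier by a time $t\in[d_n,2d_n]$, with $|z'-z|\leq Rt$ and $M_i(z'-z)\geq\beta_nt$.

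\smallskip
We call the passage from $z$ to $z'$ an $n$-move of type $i$. For $n=0$ the claim is (a). Assume it for $n$, and let $z\in D$ be $(n+1)$-clear with $\dist(z,F_{n+1})>a_{n+1}$. Let $G$ be the set of points of $F_n$ within distance $a_{n+1}$ of $z$. No point of $G$ is in $F_{n+1}$, so $G$ has diameter at most $7a_n$. We will build a path of $n$-moves of total duration at most $2d_{n+1}$. Such a path stays within $a_{n+1}/2$ of $z$, and hence farther than $r_n$ from $F_n\setminus G$.

If $G$ is empty, take moves of type $i$ until the elapsed time is at least $d_{n+1}$. Otherwise fix $o\in G$, and take moves of type $i$ as long as the distance to $o$ exceeds $2r_n$. Suppose that the path is at a point $z^*$ with $|z^*-o|\leq2r_n$ for the first time. Then $|z^*-o|>r_n$, because $z$ is $(n+1)$-clear and each move has length less than $r_n$. As the three forms add to zero, there is $j$ with $M_j(z^*-o)\geq0$. Make a detour of moves of type $j$, until more than $4r_n$ units of time have elapsed since $z^*$. The detour lasts at most $5r_n$.

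These moves are available because no point $z''$ of the detour is within $8a_n$ of $o$. Indeed, such a point would be reached after a time at least $r_n/2R$, and then
\[
8Ra_n\geq M_j(z''-o)\geq\frac{r_n}{4R}=\frac{R^2a_n}4 ,
\]
which is false. At the end of the detour the path is more than $2r_n$ earlier than $o$, so it never again comes within $2r_n$ of $o$. Resume moves of type $i$.

Stop at the first point $z'$, not in the course of the detour, at which the elapsed time $t$ is at least $d_{n+1}$ and $|z'-o|>2r_n$. Then $t\leq d_{n+1}+2d_n+5r_n\leq2d_{n+1}$. Also $\dist(z',G)>2r_n-7a_n>r_n$, so $z'$ is $(n+1)$-clear. During the detour $M_i$ decreases by at most $R^2$ per unit time. Hence
\[
M_i(z'-z)\geq\beta_nt-5r_n(1+R^2)\geq\beta_nt-2^{-n-2}d_{n+1}\geq\beta_{n+1}t .
\]
This proves the claim.

If $z\in D$ had $\dist(z,F_n)>r_n$ for every $n$, the claim would give points of $D$ at negative times. So $\Prob(z\in D)$ is at most the sum of \eqref{E:sparse} over $n$. This sum is at most $2R^{C'}\pi$ if $R^{C'}\pi\leq1/2$, and otherwise the lemma is trivial with $C_0=C'+1$.
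\end{proof}

\section{Proof of Coexistence}\label{S:D}

Let $q$ again denote the solution of \eqref{E:dyn} on $\Z^2$. A strip process can be placed with its origin at any site. This only shifts the sequence $\theta$, so Lemma~\ref{L:kink} holds with the same constants for all origins. Take $\tau$ from that lemma, and set
\[
N=\lceil7\tau\rceil+1,\qquad K=4N,\qquad R=K\lceil40\tau+5\rceil .
\]
Thus $R\leq T^{-C}$. Write $B(x,r)$ for the square of radius $r$ about $x$, and consider the half-planes
\[
H_1=\{y:y_1\geq x_1\},\quad
H_2=\{y:y_2\geq x_2\},\quad
H_3=\{y:y_1+Ky_2\leq x_1+Kx_2-1\}.
\]
The site $x$ lies on the edge of $H_1$ and of $H_2$, and just outside $H_3$. The next lemma says that the high-output phase holds the first two half-planes and advances from the third.

\begin{lemma}\label{L:half}
Suppose that all sites of $B(x,R)$ are quiet on $[0,\tau]$, and that the strip process with origin $x-(1,0)$ has $k(\tau)\geq2$. If, for some $i$, we have $q_y(0)\geq1-\eta$ on $H_i\cap B(x,R)$, then $q_x(\tau)\geq1-\eta$.

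Moreover, if $q(0)\equiv1$ and all sites of $B(x,R)$ are quiet on $[0,t]$, where $t\leq\tau$, then $q_x(t)\geq1-\eta$.
\end{lemma}

\begin{proof}
For $i=1,2$ put $H'=H_i$. For $i=3$ move the origin to $x-(1,0)$, so that $H_3=\{y_1+Ky_2\leq0\}$, and put $H'=\{y_1+Ky_2\leq-N\}$.

To each $y\in H'$ we attach a set $U(y)\subset H'\cap B(y,K)$. If $y$ has at least three neighbors in $H'$, let $U(y)$ consist of three of them. Otherwise $i=3$ and $y=o+(-N,0)$, where $o_1+Ko_2=0$. In this case let $U(y)=o+\partial^+\Sigma$. It lies in $H'\cap B(y,K)$ because $K=4N$. The sites at which the strip process with origin $o$ starts from $1-\eta$ lie in $H_3\cap B(y,K)$.

Let $\sigma_y$ be the first time at which $q_y\leq9/10$, and let $\sigma'_y=\min_{y'\in U(y)}\sigma_{y'}$. For $y\in H'\cap B(x,R-K)$,
\[
q_y(t)\geq1-2\eta\qquad\text{for }t\leq\tau\wedge\sigma'_y .
\]
In the case of three neighbors this follows from Lemma~\ref{L:basic}(ii), since the drift of $q_y$ is at least $7/10-h$. In the other case it follows from Lemma~\ref{L:basic}(iii) and Lemma~\ref{L:tube}, since the site $(-N,0)$ of the strip remains stiff.

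If $\sigma_y\leq\tau$, then Lemma~\ref{L:basic}(i) now gives $\sigma'_y\leq\sigma_y-1/40$. Suppose that $\sigma_y\leq\tau$ for some $y\in H'\cap B(x,K)$. We can pass from $y$ to a site of $U(y)$ that attains $\sigma_y'$, and repeat this $\lfloor40\tau\rfloor+1$ times without leaving $B(x,R-K)$. We would arrive at a negative time. Therefore
\[
\sigma_y>\tau\qquad\text{for all }y\in H'\cap B(x,K).
\]

For $i=1,2$, three neighbors of $x$ thus stay above $9/10$, and Lemma~\ref{L:basic}(ii) gives $q_x(\tau)\geq1-\eta$. The same argument on $[0,t]$, with $q_x(0)=1$, proves the last assertion. For $i=3$, all of $\partial^+\Sigma$ stays above $9/10$, so $q$ dominates the strip process with origin $0$ up to time $\tau$. Since $k(\tau)\geq2$, the site $x=(1,0)$ is then stiff and behind the kink. Lemma~\ref{L:tube} gives $q_x(\tau)\geq1-\eta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:main}]
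Fix $t>0$, and write $t=t_J$, where $t_j=t_1+(j-1)\tau$ and $0<t_1\leq\tau$. Let
\[
D=\{(x,j):j\geq1,\ q_x(t_j)<1-\eta\}.
\]
For $j\geq2$, put $(x,j)$ in $F$ if the hypotheses on the noise in the first sentence of Lemma~\ref{L:half} fail for the increments of $W$ on $[t_{j-1},t_j]$. Put $(x,1)$ in $F$ if some site of $B(x,R)$ is not quiet on $[0,t_1]$.

Membership of $(x,j)$ in $F$ depends only on the increments of $W$ in $B(x,R)$ during the $j$th time interval. In particular, it does not depend on $g$. By \eqref{E:quiet} and Lemmas~\ref{L:tube} and~\ref{L:kink}, hypothesis (b) of Lemma~\ref{L:erode} holds with
\[
\pi=C(2R+1)^2(\tau+1)e^{-c\ell^2}+T^{-C}e^{-1/T}\leq e^{-c'\ell^2}.
\]

By Lemma~\ref{L:half}, a point $(x,j)\in D\setminus F$ has $j\geq2$, and for each $i$ there is $y\in H_i\cap B(x,R)$ with $(y,j-1)\in D$. The forms
\[
M_1=3x_1-j,\qquad M_2=3Kx_2-j,\qquad M_3=-3x_1-3Kx_2+2j
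\]
add to zero and satisfy $|M_i(z)|\leq R|z|$. The form $M_i$ increases by at least one in passing from $(x,j)$ to such a point $(y,j-1)$. So hypothesis (a) holds as well, and for small $T$,
\[
\Prob(q_x(t)<1-\eta)\leq R^{C_0}e^{-c'\ell^2}\leq T .
\]

On the torus, restrict $D$ and $F$ to the cone $\{(y,j):1\leq j\leq J,\ |y-x|\leq R(J-j)\}$. This preserves (a). The argument then involves only sites within distance $RJ+1$ of $x$. For $L>2RJ+3$ these form a planar square, and the same proof applies.
\end{proof}

\end{document}
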